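# Quantum Algorithms for Gibbs Expectation beyond the Quadratic Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for classical Gibbs expectations combine a sampler with quantum mean estimation. For an extensive quantity in dimension $d$, such as the energy or the free energy, this costs order $\sqrt d/\epsilon$ samples, against $d/\epsilon^2$ classically. We show that this quadratic speedup is not the limit. We consider smooth, strongly convex potentials with thermodynamic scaling, including dense mean-field models and lattice models in an unknown basis. For every $\eta>0$, given enough bounded derivatives, $O((d/\epsilon)^\eta\epsilon^{-1})$ quantum queries yield an unbiased estimate of an extensive expectation, the log-partition function, or all $d$ coordinates of the mean. The first two tasks require $\Omega((d/\epsilon^2)^{1-\eta})$ classical queries, and all three require $\Omega(\epsilon^{-1+\eta})$ quantum queries. For infinitely smooth potentials the query speedup is therefore superpolynomial. The main tool is an adiabatic mean estimator whose cost depends on the regularity of the integrand rather than on its variance.

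## 1 Introduction

Quantum mean estimation finds the mean of a variable with standard deviation $\sigma$ to error $\epsilon$ from $O(\sigma/\epsilon)$ coherent samples [2, 3]. For a black-box variable this is optimal [4].

Quantum algorithms for Gibbs distributions are built on this primitive. Childs et al. [5] use it for normalizing constants. Li and Liu [1] combine it with multilevel Monte Carlo to obtain unbiased Gibbs expectations, and ask how far the dependence on the dimension can be reduced.

Samples have become much cheaper. The sampler of [8] uses $d^{o(1)}$ queries for well-conditioned log-concave targets at constant accuracy. However, a better sampler does not change the number of samples. The energy of a $d$-dimensional system has standard deviation of order $\sqrt d$. Likewise, the recent annealing estimator of [7] uses $\widetilde O(\sqrt d/\epsilon)$ reflections on a schedule of length $\sqrt d$. This paper removes the factor $\sqrt d$.

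**Main Task.** Let $\pi=e^{-f}/Z$ be a probability density on $\mathbb R^d$. Given oracles for $f$, $\nabla f$ and an observable $\varphi$, we estimate

$$\mathbb E_\pi[\varphi],\qquad \log Z,\qquad \mathbb E_\pi[x].$$

Both $f$ and $\varphi$ are *extensive*: their gradients have size $O(1)$ per coordinate and vary smoothly on that scale. There are two model cases.

- *Dense models:* $f(x)=d\,V(x/\sqrt d)$, where $V$ is strongly convex and its higher derivatives are bounded in operator norm.
- *Lattice models:* $f$ is a strongly convex sum of smooth finite-range interactions, in an orthonormal basis unknown to the algorithm.

Assumption 1 covers both. The error $\epsilon$ is absolute, although $\mathbb E_\pi[\varphi]$ and $\operatorname{Var}_\pi(\varphi)$ are typically of order $d$.

**Contributions.** Below, $\eta>0$ is arbitrary, and the number of derivatives required depends only on $\eta$.

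- **Mean estimation below the standard-deviation cost.**

  **Theorem** (Informal of Theorem 1). *Let $h$ be a smooth extensive function of a standard Gaussian vector in $\mathbb R^n$. The phase $e^{i\mathbb E h}$ can be produced with $O(n^\eta)$ queries to $h$.*

- **Gibbs expectation and free energy.**

  **Theorem** (Informal of Theorems 2 and 3). *With $O((d/\epsilon)^\eta\epsilon^{-1})$ expected queries, one obtains an unbiased estimator of $\mathbb E_\pi[\varphi]$ with variance at most $\epsilon^2$. The same cost gives $\log Z$ to additive error $\epsilon$.*

- **The whole mean vector.** General multivariate mean estimation [9] needs order $\sqrt d/\epsilon$ samples for error $\epsilon$ per coordinate. It gives no speedup when $\epsilon\ge d^{-1/2}$.

  **Theorem** (Informal of Theorem 4). *All coordinates of $\mathbb E_\pi[x]$ can be estimated to error $\epsilon$ with $O((d/\epsilon)^\eta\epsilon^{-1})$ queries in total.*

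- **Optimality.**

  **Theorem** (Informal of Theorem 5). *Estimating $\mathbb E_\pi[\varphi]$ or $\log Z$ requires $\Omega((d/\epsilon^2)^{1-\eta})$ classical queries and $\Omega(\epsilon^{-1+\eta})$ quantum queries.*

| Method | Quantity | Cost |
|---|---|---|
| Classical multilevel Langevin [6] | $\log Z$ | $d^{4/3}\epsilon^{-2}$ |
| Quantum multilevel Langevin [5] | $\log Z$ | $d^{4/3}\epsilon^{-1}$ |
| Unbiased quantum multilevel Monte Carlo [1] | $\mathbb E_\pi[\varphi]$, with $\varphi$ $\sqrt d$-Lipschitz | $d^{3/2}\epsilon^{-1}$ |
| Quantum mean estimation, unit-cost samples [3] | $\mathbb E_\pi[\varphi]$ | $d^{1/2}\epsilon^{-1}$ |
| Classical lower bound (Theorem 5) | both | $(d\epsilon^{-2})^{1-\eta}$ |
| **Theorems 2 and 3** | both | $(d/\epsilon)^{\eta}\epsilon^{-1}$ |

*Table 1: Query costs at fixed condition number, without logarithms. The earlier algorithms assume less smoothness than ours.*

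**Remark** (Comparison with parallel amplitude estimation). Suppose an integrand is a sum of terms on known, independent blocks, and the terms can be queried in parallel. Their mean phases can then be generated separately and added, as in Oshio, Wada and Yamamoto [10]. This is the closest precedent for Theorem 1. In our setting the coordinates interact nonlinearly, and no block decomposition need exist.

**Techniques.**

- **Adiabatic phase accumulation.** A Gaussian is the ground state of independent harmonic oscillators. We slowly switch the integrand on and off as a weak potential, as in protective measurement [11]. The state returns to the Gaussian with a phase whose linear term is the mean. Unlike in [3], the intermediate states may be almost orthogonal to the initial one.
- **An expansion of the logarithm of the state.** Perturbation theory in Hilbert-space norm would require a coupling below $d^{-1/2}$. We instead expand the logarithm of the wavefunction, which allows a coupling of $d^{-\eta}$. This draws on higher-order adiabatic expansions [12, 13] and on Sjöstrand's WKB calculus in large dimension [14].
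- **Cancellation of nonlinear phases.** The unwanted part of the phase is large, but it is a polynomial in the coupling. An integer combination of runs removes it, in the spirit of the difference formulas of [15].
- **A smooth sampler.** Contraction of Hamiltonian Monte Carlo [16] turns a Gibbs expectation into a Gaussian expectation with the same regularity.

**Open questions.**

- What is the optimal exponent of $d$ for a fixed number of derivatives? Do analytic potentials admit polylogarithmic dependence on $d$?
- Can convexity be replaced by a mixing assumption? We do not treat general dissipative potentials, which [1] does.

**Structure.** Section 2 fixes the model. Section 3 develops the Gaussian estimator, and Section 4 applies it to Gibbs distributions. Section 5 proves the lower bounds, and Section 6 gives examples. Appendix A analyzes the sampler.

## 2 Preliminaries

### 2.1 Notation

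We write $|x|$ for the Euclidean norm and $\xi$ for a standard Gaussian vector, whose law is $\gamma$. The norm of $L^2(\gamma)$ is $\|\cdot\|_2$. Given a norm $\|\cdot\|$ on $\mathbb R^n$, matrices and derivatives $D^kG$ of vector-valued maps carry the induced operator norms. The dot product of complex vectors is bilinear.

Throughout, $0<\epsilon\le1$, and $N$ is a large parameter. The notation $\widetilde O$ hides powers of $\log N$. Constants may depend on $\eta$ and the regularity parameters, but never on $d$, $\epsilon$, the norm, or the particular functions.

### 2.2 Preparatory Concepts

**Definition 1** (Admissible norm). A norm on $\mathbb R^n$ is *$R$-admissible* if $|x|\le\sqrt n\,\|x\|$ for all $x$, and $\mathbb E\|\xi\|\le R$.

Every $\ell$ in the dual unit ball satisfies $\sqrt{2/\pi}\,|\ell|=\mathbb E|\ell\cdot\xi|\le R$. Together with Gaussian concentration, this gives

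$$|x\cdot y|\le n\|x\|\|y\|,\qquad \|x\|\le2R|x|,\qquad \mathbb P(\|\xi\|\ge R+t)\le e^{-t^2/(8R^2)}.\tag{1}$$

The basic examples are $|x|/\sqrt n$ and $\|x\|_\infty$.

**Definition 2** (Extensive function). A function $g\in C^{s+1}$ is *$(s,M)$-extensive* if $\|\nabla g(0)\|\le M$ and $\|D^k\nabla g(x)\|\le M$ for all $x$ and all $1\le k\le s$.

**Assumption 1.** Constants $m\in(0,1]$ and $M\ge2$ are given. There is an $R$-admissible norm on $\mathbb R^d$, with $R=M\sqrt{\log 2d}$, for which $f$ and $\varphi$ are $(s,M)$-extensive and

$$\|I-\nabla^2f(x)\|\le1-m\qquad\text{for all }x.\tag{2}$$

The algorithms do not know the norm. For the norm $|x|/\sqrt d$, condition (2) is the usual condition $mI\preceq\nabla^2f\preceq(2-m)I$. For any other norm it implies these inequalities, since an operator norm dominates the spectral radius. After one query we may normalize $f(0)=\varphi(0)=0$.

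A family $(f_u,\varphi_u)$, $u\in[0,1]^k$, with this normalization is *smooth* if:

- it satisfies Assumption 1 in a common norm;
- all mixed $(u,x)$-derivatives of $\nabla f_u$ and $\nabla\varphi_u$ of order at most $s$ are continuous and bounded by $M(1+\|x\|)$.

### 2.3 Oracles in Quantum Algorithms

A query takes a grid point $x$ and reversibly writes $f(x)$, $\nabla f(x)$ and $\varphi(x)$ to a register. For a family it also takes $u$. A run with error $\epsilon$ needs $O(\log(2d/\epsilon))$ bits per number. The lower bounds hold at every precision.

We count queries. Input-independent operations are free, and the workspace may be infinite-dimensional. Besides arithmetic and qubit gates, we use only Gaussian states, Fourier transforms and harmonic oscillator evolutions. All three act coordinate by coordinate.

## 3 Adiabatic Quantum Mean Estimation

### 3.1 The Estimator

We work in $L^2(\gamma)$ on $\mathbb R^n$, where the constant function $\mathbf 1$ represents the Gaussian state. The operator

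$$\mathcal L=x\cdot\nabla-\Delta$$

is self-adjoint and satisfies $\mathcal L\mathbf 1=0$. It is the number operator of $n$ independent oscillators.

Fix $w\in C_c^\infty(0,1)$ with $w\ge0$ and $\int w=1$.

**Algorithm 1** (Mean phase). *Input:* a real function $\tilde h$, a number $\tau\in[-1,1]$, and integers $K,q$.

1. Set $\omega=1/K$, $t_j=j\omega^2$ and $W=\omega^2\sum_{j<K^2}w(t_j)$. For real $a$, define
$$U(a)=V_{K^2-1}\cdots V_0,\qquad V_j=e^{ia\omega^2w(t_j)\tilde h}\,e^{-i\omega\mathcal L}.$$
2. Fix integers $c_1,\dots,c_{2q}$ with $\sum_lc_ll^k=0$ for $2\le k\le2q$ and $c_*:=\sum_lc_ll\ge1$.
3. Apply $\mathcal W_\tau=\prod_{l=1}^{2q}U\big(l\tau/(c_*W)\big)^{c_l}$.

The integers exist because the matrix $(l^k)_{1\le k,l\le2q}$ is invertible over $\mathbb Q$. They depend only on $q$. For large $K$ we have $W\ge1/2$, so only values $|a|\le4q$ occur.

**Theorem 1.** *Fix $\eta\in(0,1)$ and $b\ge1$. There are $s_0=s_0(\eta)$ and $N_0=N_0(\eta,b)$ such that the following holds for $N\ge\max(N_0,n)$.*

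*Put $B=\log^bN$ and $\Lambda=B\log N$. Let $\|\cdot\|$ be $B$-admissible on $\mathbb R^n$, and let the real function $h\in C^{s_0+1}$ satisfy*

$$\|D^k\nabla h(x)\|\le B(1+\|x\|),\qquad 0\le k\le s_0.\tag{3}$$

*Let $\tilde h$ be real and measurable, with $|\tilde h-h|\le N^{-5}$ on $\{\|x\|\le2\Lambda\}$.*

*Then Algorithm 1, with $K=\lceil N^\eta\rceil$ and $q=1+\lceil7/\eta\rceil$, makes $O(N^{2\eta})$ phase queries to $\tilde h$, and*

$$\|\mathcal W_\tau\mathbf 1-e^{i\tau\mathbb Eh(\xi)}\mathbf 1\|_2\le N^{-4}.$$

Subtracting a constant $\mu$ from $h$ and $\tilde h$ multiplies $U(a)$ by $e^{-iaW\mu}$, and hence multiplies $\mathcal W_\tau$ by $e^{-i\tau\mu}$. For the rest of this section we may therefore assume $\mathbb Eh=0$.

### 3.2 Dimension-Free Estimates

Define

$$\Gamma(u,v)=\nabla u\cdot\nabla v-\mathbb E_\gamma[\nabla u\cdot\nabla v].$$

An *expression* is a function obtained from $h$ by finitely many applications of $\mathcal L$, $\mathcal L^{-1}$ and $\Gamma$. Every expression has mean zero. On mean-zero functions, $\mathcal L^{-1}=\int_0^\infty e^{-t\mathcal L}dt$.

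**Lemma 1.** *Fix an integer $k\ge0$ and the formula defining an expression $u$. There are $s_0$ and $c$, depending only on these, such that (3) implies*

$$\|D^k\nabla u(x)\|\le B^c(1+\|x\|)^c,\qquad |u(x)|\le nB^c(1+\|x\|)^c.$$

*Proof.* Direct differentiation and Mehler's formula give

$$\begin{aligned}
\nabla\Gamma(u,v)&=D\nabla u[\nabla v]+D\nabla v[\nabla u],\\
\nabla\mathcal Lu&=\nabla u+D\nabla u[x]-\mathbb E\,D^2\nabla u[\xi,\xi],\\
\nabla\mathcal L^{-1}u(x)&=\int_0^1\mathbb E\,\nabla u\big(rx+\sqrt{1-r^2}\,\xi\big)\,dr.
\end{aligned}$$

By (1), each fixed moment of $\|\xi\|$ is $B^{O(1)}$. Differentiating these identities proves the first bound by induction on the formula. Each operation uses at most two additional derivatives.

For the second bound, write $u(x)=\mathbb E[u(x)-u(\xi)]$. Integrate $\nabla u$ along the segment from $\xi$ to $x$, and use the first inequality in (1). ∎

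The intermediate states have position laws that may be nearly singular with respect to $\gamma$. The next lemma shows that they still lie in a small ball of the norm.

**Lemma 2.** *Let $G$ be a real $C^1$ function with $\|\nabla G\|\le1$ on $\{\|x\|\le\Lambda+2\}$. Put $\vartheta=\mathbb P(\|\xi\|\ge\Lambda-1)$. Then*

$$\int_{\Lambda\le\|x\|\le\Lambda+2}e^G\,d\gamma\le\frac{\vartheta}{1-\vartheta}\int_{\|x\|<\Lambda}e^G\,d\gamma.$$

*Proof.* The ball is convex, so on it $G$ is 1-Lipschitz for the dual norm $\|\cdot\|_*$. Extend $G$ to $\mathbb R^n$ by $\inf_y\{G(y)+\|x-y\|_*\}$, with $y$ ranging over the ball. Mollifications of this extension converge uniformly. We may thus assume that $\nabla G$ is globally Lipschitz and that $\|\nabla G\|\le1$ everywhere.

The probability measure $\nu\propto e^G\gamma$ is invariant for

$$dX_t=(-X_t+\nabla G(X_t))\,dt+\sqrt2\,dW_t.$$

Start from $X_0\sim\nu$. Then

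$$X_t=e^{-t}X_0+\sqrt2\int_0^te^{r-t}dW_r+\int_0^te^{r-t}\nabla G(X_r)\,dr.$$

The second term has the law of $\sqrt{1-e^{-2t}}\,\xi$, and the third has norm at most 1. Letting $t\to\infty$ gives $\nu(\|x\|\ge\Lambda)\le\vartheta$, which implies the claim. ∎

### 3.3 Expansion of the State

We describe the state as $e^{S(t,\sigma)}$ times a scalar. Here $t$ is the slow time, and $\sigma\in[0,1]$ runs through one oscillator evolution. The relevant identity is

$$\mathcal Le^S=(\mathcal LS-\nabla S\cdot\nabla S)e^S.\tag{4}$$

**Lemma 3.** *There is a function $S=\sum_{k=1}^q\omega^kS_k(t,\sigma)$ with the following properties.*

*(i) Each $S_k$ is a finite sum of terms $c\,a^r\sigma^l\,v(t)\,u(x)$, where $c\in\mathbb C$, $1\le r\le k$, $l\ge0$, $v\in C_c^\infty(0,1)$, and $u$ is an expression. The form of the sum depends only on $k$ and $w$.*

*(ii) For $\|x\|\le2\Lambda$, $|a|\le4q$ and $t,\sigma\in[0,1]$, both residuals*

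$$\begin{aligned}
\rho_1&=\partial_\sigma S+i\omega\big(\mathcal LS-\Gamma(S,S)\big),\\
\rho_2&=S(t+\omega^2,0)-S(t,1)-ia\omega^2w(t)h
\end{aligned}$$

*are uniformly $\widetilde O(n\omega^{q+1})$.*

*Proof.* Write $S_k=A_k(t)+T_k(t,\sigma)$ and $G_k=\sum_{j=1}^{k-1}\Gamma(S_j,S_{k-j})$. All terms with nonpositive index are zero. Define recursively

$$T_k=-i\int_0^\sigma(\mathcal LS_{k-1}-G_{k-1})\,d\sigma',\tag{5}$$

$$A_k=\mathcal L^{-1}\Big(\delta_{k1}\,awh+i\sum_{r\ge1}\frac{\partial_t^rA_{k+1-2r}}{r!}-\int_0^1(\mathcal LT_k-G_k)\,d\sigma\Big).\tag{6}$$

Each right-hand side uses only terms already defined. The argument of $\mathcal L^{-1}$ has mean zero. Property (i) follows by induction, with each $v$ a product of derivatives of $w$.

By (5), the coefficients of $\omega,\dots,\omega^q$ in $\rho_1$ vanish.

Next, expand $S(t+\omega^2,0)=\sum_k\omega^kA_k(t+\omega^2)$ by Taylor's theorem. For $0\le k<q$, the coefficient of $\omega^{k+1}$ in $\rho_2$ is

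$$\sum_{r\ge1}\frac{\partial_t^rA_{k+1-2r}}{r!}+i\mathcal LA_k+i\int_0^1(\mathcal LT_k-G_k)\,d\sigma-i\delta_{k1}awh.$$

This vanishes by (6).

Each residual is therefore $\omega^{q+1}$ times a linear combination of a fixed finite list of expressions, with bounded coefficients. Lemma 1 gives (ii). The list depends only on $q$, and it determines $s_0$. ∎

### 3.4 Proof of Theorem 1

**Cutoff.** Convolve the indicator of $\{\|x\|\le\Lambda+1\}$ with a product of one-dimensional mollifiers of radius $1/(2B\sqrt n)$. Call the result $\chi$. By (1), the product mollifier is supported in the unit ball of $\|\cdot\|$. Hence

- $\chi=1$ for $\|x\|\le\Lambda$, and $\chi=0$ for $\|x\|\ge\Lambda+2$;
- $|\nabla\chi|+|\mathcal L\chi|\le N^{O(1)}$.

By (1) again, both $\vartheta$ and $\|\chi-\mathbf 1\|_2$ are $e^{-\Omega(\log^2N)}$.

**Approximate states.** Define the scalars

$$\theta_j(\sigma)=i\omega\int_0^\sigma\mathbb E_\gamma[\nabla S\cdot\nabla S](t_j,\sigma')\,d\sigma',\qquad P_j=\sum_{l<j}\theta_l(1),$$

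and the functions

$$E_{j,\sigma}=\exp\big(S(t_j,\sigma)+\theta_j(\sigma)+P_j\big),\qquad \psi_{j,\sigma}=\chi E_{j,\sigma}.$$

Each $\psi_{j,\sigma}$ is $C^2$ with compact support, so it lies in the domain of $\mathcal L$. By (4),

$$(\partial_\sigma+i\omega\mathcal L)\psi_{j,\sigma}=\rho_1\psi_{j,\sigma}+i\omega(\mathcal L\chi-2\nabla\chi\cdot\nabla S)E_{j,\sigma}.\tag{7}$$

**One step.** Put $\delta=C\omega^2N^{-5}$ for a large constant $C$. By the choice of $q$, both residuals are $\omega^2\widetilde O(N^{-6})$ on the support of $\chi$.

The last term of (7) is supported on the shell $\Lambda\le\|x\|\le\Lambda+2$. Its modulus there is at most $N^{O(1)}|E_{j,\sigma}|$. Lemma 1 gives

$$\|\nabla(2\operatorname{Re}S)\|=\widetilde O(\omega)\le1\qquad\text{for }\|x\|\le\Lambda+2.$$

Apply Lemma 2 with $G=2\operatorname{Re}S$. It bounds the norm of the last term of (7) by $e^{-\Omega(\log^2N)}\|\psi_{j,\sigma}\|_2$.

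The right-hand side of (7) thus has norm at most $\delta\|\psi_{j,\sigma}\|_2$. Duhamel's formula and Grönwall's inequality give

$$\|\psi_{j,1}-e^{-i\omega\mathcal L}\psi_{j,0}\|_2\le(e^\delta-1)\|\psi_{j,0}\|_2.$$

Moreover,

$$\psi_{j+1,0}=e^{\rho_2+ia\omega^2w(t_j)(h-\tilde h)}\;e^{ia\omega^2w(t_j)\tilde h}\,\psi_{j,1}.$$

The first exponent has modulus at most $\delta$ on the support of $\chi$. Therefore

$$\|\psi_{j+1,0}-V_j\psi_{j,0}\|_2\le(e^{2\delta}-1)\|\psi_{j,0}\|_2.$$

**One run.** By Lemma 3(i), $S$ vanishes at $t=0$ and at $t=1$. So $\psi_{0,0}=\chi$ and $\psi_{K^2,0}=e^{P(a)}\chi$, where $P(a)=P_{K^2}$. Iterating the last estimate gives

$$\|U(a)\chi-e^{P(a)}\chi\|_2\le e^{2K^2\delta}-1=O(N^{-5}).$$

Since $U(a)$ is unitary, $|e^{P(a)}|=1+O(N^{-5})$. Hence

$$\|U(a)\mathbf 1-e^{i\operatorname{Im}P(a)}\mathbf 1\|_2=O(N^{-5}).\tag{8}$$

The same estimate holds for $U(a)^{-1}$ with the opposite phase.

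**Cancellation.** The function $S$ is a polynomial in $a$ of degree at most $q$ with no constant term, and $P$ is quadratic in $S$. Thus $\operatorname{Im}P(a)$ contains only the powers $a^2,\dots,a^{2q}$. By the choice of the $c_l$,

$$\sum_lc_l\operatorname{Im}P(la)=0$$

exactly, however large the coefficients of $P$ are.

The product $\mathcal W_\tau$ has $\sum_l|c_l|=O(1)$ factors. Applying (8) to each gives $\|\mathcal W_\tau\mathbf 1-\mathbf 1\|_2=O(N^{-5})\le N^{-4}$. Each factor makes $K^2$ queries. ∎

## 4 Quantum Algorithms for Gibbs Expectation

### 4.1 Reduction to Gaussian Inputs

Let $F(x,v)=y(\sqrt m)$, where

$$\ddot y=-\nabla f(y),\qquad y(0)=x,\qquad \dot y(0)=v.$$

For $z=(z_1,\dots,z_J)\in\mathbb R^{dJ}$, set

$$X_0=0,\qquad X_j=F(X_{j-1},z_j),\qquad h(z)=\varphi(X_J).$$

With Gaussian $z$, this is exact Hamiltonian Monte Carlo. We give $\mathbb R^{dJ}$ the norm $\max_j\|z_j\|$, which is $JR$-admissible.

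**Proposition 1.** *Fix $\eta$ and $s_0$, and let Assumption 1 hold with $s$ sufficiently large in terms of them. There are a constant $b$ and a choice $J=O(\log N)$ such that, for all large $N\ge d^2$:*

1. *The norm is $B$-admissible and $h$ satisfies (3), where $B=\log^bN$.*
2. *$|\mathbb Eh(\xi)-\mathbb E_\pi[\varphi]|\le N^{-4}$, and $|\mathbb E_\pi[\varphi]|=O(d)$.*
3. *A deterministic algorithm with $\widetilde O(N^\eta)$ queries computes a function $\tilde h$ with $|\tilde h-h|\le N^{-5}$ on $\{\|z\|\le2B\log N\}$.*
4. *For a smooth family, the derivatives of $u\mapsto\mathbb Eh_u(\xi)$ of order at most $s_0$ are $\widetilde O(d)$.*

The proof is in Appendix A. From now on take $N=\max\{N_0,(d/\epsilon)^2\}$ with $N_0$ a large constant, so that $dJ\le N$. Write $\mu=\mathbb E_\pi[\varphi]$.

**Corollary 1.** *For $|\tau|\le N$, a unitary making $\widetilde O((1+|\tau|)N^{3\eta})$ queries maps $\mathbf 1$ to $e^{i\tau\mu}\mathbf 1$ with error at most $N^{-2}$.*

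*Proof.* Implement each phase query by computing $\tilde h$, applying the phase, and uncomputing. Split $\tau$ into $\lceil|\tau|\rceil$ equal parts and apply Theorem 1 to each. By Proposition 1, the total error is at most $(2|\tau|+1)N^{-4}$. ∎

### 4.2 Unbiased Estimation

**Theorem 2.** *For every $\eta>0$ there is $s$ such that the following holds under Assumption 1. A quantum algorithm making*

$$O\big((d/\epsilon)^\eta\,\epsilon^{-1}\big)$$

*queries estimates $\mathbb E_\pi[\varphi]$ to error $\epsilon$ with probability at least $0.99$. With the same expected cost, one obtains an unbiased estimator with variance at most $\epsilon^2$.*

*Proof.* We maintain an interval $[c-r,c+r]$ containing $\mu$, starting from $c=0$ and $r=O(d)$.

Apply a Hadamard test to Corollary 1 with $\tau=1/r$. It returns a random sign whose mean is $\sin((\mu-c)/r)+O(N^{-2})$. With $O(\log N)$ repetitions we estimate this sine to within $1/4$, except with probability $N^{-4}$. Clip the estimate to $[-\sin1,\sin1]$ and invert the sine. Since $1/(4\cos1)<1/2$, we may recenter the interval and halve $r$.

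Stop when $r\le\epsilon/2$. There are $O(\log N)$ rounds, so the total failure probability is at most $N^{-3}$. The output is always $O(d)$. Its mean-squared error is therefore at most

$$\epsilon^2/4+O(d^2N^{-3})\le\epsilon^2.$$

The cost is $\widetilde O(N^{3\eta}/\epsilon)$. Running the construction with $\eta/7$ in place of $\eta$ gives the first claim.

To remove the bias we use randomized telescoping [17], as in [1]. We may assume $\eta<1/2$. Let $\hat\mu_j$ be an estimate with root-mean-square error $c_0\epsilon2^{-2j/3}$. Independently draw $G\ge1$ with $\mathbb P(G=j)=2^{-j}$, and return

$$\hat\mu_0+2^G(\hat\mu_G-\hat\mu_{G-1}).$$

The expectation telescopes absolutely to $\mu$. The variance is $O(c_0^2\epsilon^2\sum_j2^{-j/3})$, which is at most $\epsilon^2$ for small $c_0$. The expected cost grows by a factor $O(\sum_j2^{-j+2j(1+\eta)/3})=O(1)$. ∎

### 4.3 Free Energy

**Theorem 3.** *Fix $k\ge0$ and $\eta>0$. For $s$ sufficiently large, let $(f_u)_{u\in[0,1]^k}$ be a smooth family, with partition functions $Z_u$. A quantum algorithm making $O((d/\epsilon)^\eta\epsilon^{-1})$ queries outputs a function $\widehat F$ such that, with probability at least $0.99$,*

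$$\sup_u|\widehat F(u)-\log Z_u|\le\epsilon.$$

The case $k=0$ is a single potential satisfying Assumption 1.

*Proof.* Set

$$f_{t,u}=(1-t)|x|^2/2+tf_u,\qquad \varphi_u=f_u-|x|^2/2.$$

This is a smooth family in $(t,u)$, with the same $m$ and with $M+1$ in place of $M$. Differentiating its log-partition function in $t$ gives

$$\log Z_u=\frac d2\log(2\pi)-\int_0^1\mathbb E_{\pi_{t,u}}[\varphi_u]\,dt.$$

By Proposition 1, the integrand is within $N^{-4}$ of a function whose derivatives up to order $\ell=\lceil2/\eta\rceil$ are $\widetilde O(d)$.

Interpolate this function by piecewise tensor-product polynomials of degree $\ell-1$ on a mesh of width $\Theta(N^{-\eta})$. The interpolation error is $\widetilde O(dN^{-2})\le\epsilon/2$. Errors at the nodes are amplified by at most a constant.

Estimate each of the $O(N^{(k+1)\eta})$ node values to a small constant multiple of $\epsilon$ by Theorem 2. Each estimate fails with probability at most $N^{-3}$. Integrate the interpolant in $t$, and finally decrease $\eta$ by a factor depending on $k$. ∎

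### 4.4 The Mean Vector

**Theorem 4.** *For every $\eta>0$ there is $s$ such that the following holds under Assumption 1. With $O((d/\epsilon)^\eta\epsilon^{-1})$ queries, a quantum algorithm outputs a vector whose law is within total variation distance $0.01$ of*

$$\mathcal N\big(\mathbb E_\pi[x],\,\epsilon^2I_d\big).$$

*Proof.* We use the Fourier readout of Jordan [18]. Prepare a second register with wavefunction proportional to $e^{-|\theta|^2/4}$ on $\mathbb R^d$. Put $B_0=R\log N$. By (1), the set $\{\|\theta\|>B_0\}$ has probability $e^{-\Omega(\log^2N)}$.

Outside this set, the observable $\theta\cdot x/B_0$ is $(s,M)$-extensive. Apply Corollary 1 to it, controlled on $\theta$, with $\tau=B_0/(2\epsilon)$. Up to error $O(N^{-2})$, the first register returns to $\mathbf 1$ and the second has wavefunction proportional to

$$\exp\Big(-\frac{|\theta|^2}4+\frac{i\,\theta\cdot\mathbb E_\pi[x]}{2\epsilon}\Big).$$

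Its momentum has law $\mathcal N(\mathbb E_\pi[x]/(2\epsilon),I/4)$. Measure the momentum and multiply by $2\epsilon$. The cost is $\widetilde O(N^{3\eta}/\epsilon)$, and we rescale $\eta$ as before. ∎

Dividing $\epsilon$ by $O(\sqrt{\log2d})$ gives error $\epsilon$ in every coordinate simultaneously.

## 5 Lower Bounds

We use a bump construction of the kind found in [6, 19].

**Theorem 5.** *Fix $s\ge1$ and $\eta>0$. Consider Assumption 1 with $m=1/2$, $M=2$ and the norm $\|\cdot\|_\infty$. Let $d$ be sufficiently large and $\epsilon$ sufficiently small. For error $\epsilon$ and success probability $2/3$:*

1. *Estimating $\log Z$ or $\mathbb E_\pi[\sum_ix_i]$ requires $\Omega((d/\epsilon^2)^{1-\eta})$ classical queries.*
2. *Estimating $\mathbb E_\pi[x_1]$ requires $\Omega(\epsilon^{-2(1-\eta)})$ classical queries.*
3. *Each of these three tasks requires $\Omega(\epsilon^{-1+\eta})$ quantum queries.*

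*Proof.* Fix a large integer $k$ and form $\lfloor d/k\rfloor$ blocks of $k$ coordinates. Leave any remaining coordinates standard Gaussian.

Divide $[1,2]^k$ into $\ell^k$ equal cells. Let $g_c\ge0$ be a fixed smooth bump, translated and dilated into the interior of cell $c$. Give each block its own signs $\sigma_c\in\{\pm1\}$ and the unnormalized density

$$e^{-|y|^2/2}+\alpha\sum_c\sigma_cg_c(y),\qquad \alpha=c_0\ell^{-s-1}.$$

For small $c_0=c_0(k,s)$, the product density satisfies Assumption 1, and each coordinate mean is at most $1/2$. A query depends on at most one sign in each block.

Let $Z_0$ be the normalizer of a block, and regard $\sigma_c$ as a variable in $[-1,1]$. Then

$$\partial_{\sigma_c}\log Z=\frac{\alpha}{Z_0}\int g_c,\qquad \partial_{\sigma_c}\mathbb E[y_j]=\frac\alpha{Z_0}\int(y_j-\mathbb E[y_j])\,g_c.$$

Since $y_j\ge1$ on the cube, raising any sign increases $\log Z$ and $\mathbb E_\pi[\sum_ix_i]$ by at least some $\Delta\asymp\ell^{-k-s-1}$. The same holds for $\mathbb E_\pi[x_1]$ and the signs of the first block.

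*Classical bounds.* Choose all signs uniformly at random. It suffices to consider deterministic algorithms. After fewer than $\ell^k/2$ queries, there are $\nu=\Omega(d\ell^k)$ unseen signs, and they remain independent and uniform.

The assignments that place the target in a given half-open interval of length $\Delta$ form an antichain. By Sperner's theorem, they have probability at most $\nu^{-1/2}$. The algorithm therefore succeeds with probability at most

$$(2\epsilon/\Delta+1)\,\nu^{-1/2}.$$

This is below $2/3$ when $\ell$ is a small constant times $(d/\epsilon^2)^{1/(k+2s+2)}$. Taking $k$ large proves (1). The same argument with only the first block proves (2).

*Quantum bound.* Vary only the first block, and choose $\ell\asymp\epsilon^{-1/(k+s+1)}$ so that $\Delta>2\epsilon$. Two sign queries simulate one oracle query.

Relate sign strings that differ in exactly one position. Related strings have disjoint sets of valid answers. Each string has $\ell^k$ neighbors, exactly one for each position. The adversary bound [20] then gives $\Omega(\ell^k)$ queries, proving (3). ∎

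The classical exponents in (1) are also attained. By the Gaussian Poincaré inequality, $\operatorname{Var}h(\xi)=\widetilde O(d)$. Averaging $\tilde h$ thus costs $O((d/\epsilon)^\eta d\epsilon^{-2})$ queries, and the proof of Theorem 3 extends this to $\log Z$.

Dense instances are classically hard as well. This follows from a standard rotation-invariance argument of the type used in [21].

**Corollary 2.** *Consider the potentials that satisfy Assumption 1 for every $s$, with the norm $|x|/\sqrt d$, with $m=1/2$, and with fixed constants $M_s\ge2$. Estimating $\log Z$ to error $1$ on this class takes $d^{o(1)}$ quantum queries and $\Omega(d)$ classical queries.*

*Proof.* The quantum bound follows from Theorem 3.

For the classical bound, take $f=x^\top Ax/2$ with $A=(1+t)I+Y$ and $t\in\{0,C/d\}$. Here $Y$ is a GOE matrix with off-diagonal variance $1/(100d)$. With probability $1-o(1)$ we have $\|Y\|\le1/4$, and then $f$ lies in the class.

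A query reveals only a product $Av$, and the query vectors may be taken orthonormal. Given the earlier answers, the compression of $Y$ to the unexplored subspace is again a GOE matrix. Only the new entry $v^\top Av$ has a law depending on $t$. Each query therefore adds $25C^2/d$ to the relative entropy between the two transcripts.

On $\{\|Y\|\le1/2\}$, the function $\log\det(I+Y)$ is $2\sqrt d$-Lipschitz in Frobenius norm. By Gaussian concentration, it lies within $O(1)$ of a fixed number with probability $0.99$. Changing $t$ raises $\log\det A$ by at least $2C/3$.

For a large constant $C$, an estimate of $\log Z$ thus distinguishes the two values of $t$ with constant advantage. Pinsker's inequality gives the bound. ∎

## 6 Applications

### 6.1 Dense Mean-Field Models

Let $\pi\propto e^{-\beta V}$ with $\beta\ge d$ and $\nabla V(0)=0$. Put $f(x)=\beta V(x/\sqrt\beta)$ and use the norm $|x|/\sqrt d$. Then

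$$\|D^k\nabla f\|=(d/\beta)^{(k-1)/2}\,\|D^k\nabla V\|_{\mathrm{op}}.$$

Assumption 1 therefore holds for $f$ whenever $mI\preceq\nabla^2V\preceq I$ and the higher derivatives of $V$ are bounded in operator norm. No locality is involved.

For example, $V$ may be a quadratic well plus a small constant multiple of a smoothly truncated $p$-spin interaction with bounded injective norm. Taking $\varphi=f$ gives the energy, and adding $\log Z$ gives the entropy.

### 6.2 Sparse and Lattice Models

With the norm $\|\cdot\|_\infty$, a sum of interactions of bounded degree and arity, with bounded derivatives, is extensive. Condition (2) is then diagonal dominance of the Hessian, after rescaling.

On a periodic lattice of fixed spatial dimension with finite-range interactions, the condition $mI\preceq\nabla^2f\preceq I$ suffices. Let $p(i)\propto e^{-\delta\operatorname{dist}(i,0)}$ sum to one, and set

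$$\|x\|^2=\max_j\sum_ip(i-j)\,x_i^2.$$

This norm is admissible, and it is equivalent to $\|\cdot\|_\infty$ uniformly in $d$. By the Schur test, conjugating $I-\nabla^2f$ by the weights $\sqrt{p(\cdot-j)}$ changes its spectral norm by $O(\delta)$. Hence (2) holds with $m/2$ for a small constant $\delta$.

The algorithms never use the norm, so both conclusions survive an unknown rotation.

### 6.3 Non-log-concave and Heavy-Tailed Distributions

Consider a hierarchical law proportional to $e^{-f_u(x)}\rho(du)\,dx$. Here $(f_u)$ is a smooth family and $\rho$ is a known finite measure on $[0,1]^k$. The marginal of $u$ may have several modes, separated by free-energy barriers of order $d$. Theorem 3 determines the normalizer within a factor $e^{\pm\epsilon}$ and this marginal within a factor $e^{\pm2\epsilon}$, without mixing between modes.

Changes of variables, used in [1] for heavy tails, also apply. Consider the interacting Cauchy model

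$$\pi(x)\propto e^{-H(\arctan x_1,\dots,\arctan x_d)}\prod_i(1+x_i^2)^{-1}.$$

Put $x_i=\tan\phi(y_i)$, where $\phi=\pi(\Phi-\tfrac12)$ and $\Phi$ is the Gaussian distribution function. The potential becomes

$$|y|^2/2+H(\phi(y_1),\dots,\phi(y_d)).$$

It satisfies Assumption 1 for $\|\cdot\|_\infty$ if, on the cube $[-\pi/2,\pi/2]^d$, the first two derivatives of $H$ are bounded by a small constant and the higher ones are bounded. Given oracles for $H$ and $\nabla H$, Theorems 2 and 3 yield the interaction energy and the free energy.

## 7 Summary and Discussion

For smooth extensive systems, the optimal query exponents in $(d,1/\epsilon)$ are $(1,2)$ classically and $(0,1)$ quantumly, up to losses that vanish as the smoothness grows. Variance is therefore not an intrinsic cost of quantum Gibbs expectation.

**Dependence on the dimension.** The superpolynomial separation concerns queries. Each query involves $d$ coordinates, so the corresponding saving in running time is polynomial. At fixed accuracy, the number of gradient evaluations falls by almost a factor $d$ relative to classical methods, and by almost $\sqrt d$ relative to quantum mean estimation.

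**Limitations and future directions.** We have not optimized the constants, which grow rapidly as $\eta\to0$ and also depend on $m$ and $M$. The regularity assumption is stronger than a Lipschitz gradient or Hessian. We make no claim for those larger classes, where the earlier algorithms remain the available ones.

## References

1. X. Li and J.-P. Liu. Quantum algorithms for Gibbs expectation of non-log-concave and heavy-tailed distributions. arXiv:2604.00656, 2026.
2. A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.
3. R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
4. A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
5. A. M. Childs, T. Li, J.-P. Liu, C. Wang and R. Zhang. Quantum algorithms for sampling log-concave distributions and estimating normalizing constants. *NeurIPS*, 2022.
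6. R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020.
7. R. Zhang. Improved upper and lower bounds for quantum convex-body volume estimation. arXiv:2610.04987, 2026.
8. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
9. A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
10. K. Oshio, K. Wada and N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121, 2025.
11. Y. Aharonov and L. Vaidman. Measurement of the Schrödinger wave of a single particle. *Phys. Lett. A*, 1993.
12. G. Nenciu. Linear adiabatic theory. Exponential estimates. *Comm. Math. Phys.*, 1993.
13. S. Bachmann, W. De Roeck and M. Fraas. The adiabatic theorem and linear response theory for extended quantum systems. *Comm. Math. Phys.*, 2018.
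14. J. Sjöstrand. Potential wells in high dimensions I. *Ann. Inst. H. Poincaré Phys. Théor.*, 1993.
15. A. Gilyén, S. Arunachalam and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019.
16. O. Mangoubi and A. Smith. Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions. arXiv:1708.07114, 2017.
17. C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
18. S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.
19. E. Novak. Quantum complexity of integration. *J. Complexity*, 2001.
20. A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.
21. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
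22. E. Hairer, S. P. Nørsett and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 1993.

## Appendix A: Regularity of the Sampler

We prove Proposition 1. Give matrices the submultiplicative norm

$$\|A\|_\diamond=\max\{\|A\|,\|A^\top\|\}.$$

The derivatives of $x\mapsto\nabla^2f(x)$ take symmetric values. Those of order less than $s$ are therefore bounded by $M$ in this norm.

**One transition.** Write $H_t=\nabla^2f(y(t))$, so that $\|H_t\|_\diamond\le2$. The matrices $Q(t)=\partial_xy(t)$ and $P(t)=\partial_vy(t)$ both solve $\ddot Y=-H_tY$. For $t\le1$, this gives

$$\|Q(t)-I\|_\diamond\le\cosh(\sqrt2t)-1\le2t^2.$$

With $T=\sqrt m$, we have

$$Q(T)=\Big(1-\frac{T^2}2\Big)I+\int_0^T(T-t)\big[(I-H_t)-H_t(Q(t)-I)\big]\,dt.$$

By (2),

$$\|\partial_xF\|_\diamond\le1-\frac{mT^2}2+\frac{T^4}3=1-\frac{m^2}6.\tag{9}$$

The same computation applies to the Euclidean operator norm.

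Now differentiate $\ddot Y=-H_tY$ repeatedly in $(x,v)$. Each derivative solves the same linear equation, with a forcing term built from derivatives already bounded. By Grönwall's inequality and induction, $\partial_xF$, $\partial_vF$ and their derivatives of order less than $s$ are $O(1)$ in $\|\cdot\|_\diamond$.

Also $\|F(0,0)\|=O(1)$. Together with (9), this gives $\|X_j\|=O(J(1+\|z\|))$.

**Proof of (1).** Let $Q_l$ and $P_l$ be the two Jacobians of $F$ at $(X_{l-1},z_l)$. For $j\le l$,

$$\partial_{z_j}X_l=Q_l\cdots Q_{j+1}P_j.\tag{10}$$

We claim that the $z$-derivatives of (10) of each order $k\le s_0$ are $J^{O(1)}$ in $\|\cdot\|_\diamond$. For $k=0$ this follows from (9).

Suppose the claim holds below order $k$. Then the derivatives of $X_l$ of orders $1,\dots,k$ are $J^{O(1)}$. By the chain rule, so are those of $Q_l$ and $P_l$.

Differentiating (10) $k$ times produces at most $J^k$ terms, each with at most $k$ differentiated factors. Every undifferentiated factor $Q_l$ has norm at most 1, and $P_j=O(1)$. This proves the claim.

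Finally,

$$\nabla_{z_j}h=(\partial_{z_j}X_J)^\top\nabla\varphi(X_J).$$

Hence $\|D^k\nabla h(z)\|\le J^{O(1)}(1+\|z\|)$ for $k\le s_0$. Choose $b$ so that $\log^bN$ exceeds this constant and $JR$.

**Proof of (2).** The Hamiltonian flow preserves $\pi\otimes\gamma$, so the chain preserves $\pi$. Run a second chain with the same Gaussian inputs, started from an independent $X_0^*\sim\pi$. By the Euclidean form of (9),

$$|X_J-X_J^*|\le(1-m^2/6)^J|X_0^*|.$$

Integration by parts and strong convexity give

$$d=\mathbb E_\pi[x\cdot\nabla f]\ge m\,\mathbb E_\pi|x|^2-M\sqrt d\,\mathbb E_\pi|x|.$$

Thus $\mathbb E_\pi|x|^2=O(d)$. Moreover,

$$|\varphi(x)-\varphi(x')|\le M(\sqrt d+|x|+|x'|)\,|x-x'|.$$

It follows that $|\mathbb E_\pi[\varphi]|=O(d)$ and that the bias is $O(d)(1-m^2/6)^J$. This is at most $N^{-4}$ for a suitable $J=O(\log N)$.

**Proof of (3).** Explicit Runge–Kutta methods exist for every order $\ell$ [22]. Apply one, with step size $\kappa\asymp N^{-\eta}$, to the vector field $(y,v)\mapsto(v,-\nabla f(y))$.

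As functions of $\kappa$, the numerical step and the exact flow have the same Taylor polynomial through order $\ell$. Their next derivatives are sums of compositions of derivatives of the vector field. The local error in our norm is therefore

$$O\big((1+\|y\|+\|v\|)^{\ell+1}\kappa^{\ell+1}\big),$$

with no dependence on $d$. The numerical step is $(1+O(\kappa))$-Lipschitz.

For $\|z\|\le2B\log N$, all exact trajectories have norm $\widetilde O(1)$. One transition thus has error $\widetilde O(\kappa^\ell)$, and by (9) the errors of the $J$ transitions add. By (1), the resulting error in $\varphi(X_J)$ is $\widetilde O(d\kappa^\ell)$. This is at most $N^{-5}/2$ for $\ell=\lceil7/\eta\rceil$.

The same stability estimates cover rounding the inputs, oracle answers and arithmetic to $O(\log N)$ bits. Saturating arithmetic defines $\tilde h$ outside the ball, where no accuracy is needed. The computation makes $O(J/\kappa)=\widetilde O(N^\eta)$ queries.

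**Proof of (4).** For a smooth family, the Grönwall argument above bounds the mixed derivatives of $F_u(x,v)$ by a polynomial in $1+\|x\|+\|v\|$. For a nonzero multi-index $\alpha$,

$$\partial_u^\alpha X_j=Q_j\,\partial_u^\alpha X_{j-1}+\text{terms involving only lower derivatives of }X_{j-1}.$$

By (9) and induction on $|\alpha|$, we get $\|\partial_u^\alpha X_J\|\le(J(1+\|z\|))^{O(1)}$.

Write $\varphi_u(x)=\int_0^1x\cdot\nabla\varphi_u(tx)\,dt$ and use (1). This gives

$$|\partial_u^\alpha h_u(z)|\le d\,\big(J(1+\|z\|)\big)^{O(1)}.$$

Taking Gaussian expectations completes the proof. ∎
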